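\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bxb}{\overline{\boldsymbol{x}}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\oV}{\overline{V}}
\newcommand{\oW}{\overline{W}}
\newcommand{\tJ}{\widetilde{J}}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\hPe}{\widehat{P}_{\mathrm e}}
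\newcommand{\Ilm}{I_{\mathrm{LM}}}
\newcommand{\dind}{d_{\mathrm{ind}}}
\newcommand{\Lc}{\Lambda_{\mathrm c}}
\newcommand{\Ls}{\Lambda_{\mathrm s}}

\title{Classifying the Failure of the Permutation Lemma \\ in Mismatched Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balakirsky's claimed converse for binary-input mismatched decoding (1995) rests on a \emph{permutation lemma}, which compares the maximal error probabilities of a code on the true channel and on a test channel. Scarlett (2026) disproved the lemma for one numerical example. We show that, for positive decoding metrics, it fails whenever the LM rate lies strictly between zero and the mutual information available to the decoder, and that it then fails for every test channel that nearly attains the LM rate. Among test channels that meet the metric constraint with equality, we obtain an exact criterion: The lemma holds if and only if the LM rate is zero or the two channels give the decoder the same statistics. The counter-examples extend to all finite input alphabets under two non-degeneracy conditions. We also show that, for test channels with positive entries, Balakirsky's code restriction step is valid only when the restriction is vacuous, and we prove versions of the other steps that his argument needs.
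\end{abstract}

\section{Introduction}

In mismatched decoding, the code may be designed freely, but the receiver must use a prescribed decoding metric \cite{Survey}. Constant-composition random coding achieves the LM rate \cite{Hui,CKgraph,CN}, and Balakirsky \cite{Bal} claimed that no higher rate is achievable when the input is binary. A counter-example to this claim was found in \cite{Counter}.

Scarlett \cite{Diag} recently located errors in the proof. For the channel and metric of \cite{Counter}, one input distribution, and one test channel, he showed that the permutation lemma \cite[Lemma~4.5]{Bal} is false, as is the proposition on restricted codes \cite[Proposition~6.5]{Bal} used to derive it. Both arguments rely on numerical evaluations for a superposition code whose rate exceeds the LM rate by less than one percent. They leave open whether the lemma is true for other channels, such as symmetric ones. The status of two further steps, \cite[Lemma~4.4]{Bal} and \cite[Proposition~6.7]{Bal}, is also left unresolved in \cite[Section~3.4]{Diag}.

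We address these questions for positive metrics, using codes that do not need to beat the LM rate:
\begin{itemize}
\item[(i)] For binary inputs and test channels with the same output marginal and average distortion as the true channel, the permutation lemma holds only in two trivial cases. Otherwise, at every rate achievable with the given composition, there are codes whose maximal error tends to $0$ on the true channel and to $1$ on the test channel (Theorem~\ref{thm:binary}(a)). The underlying construction works for any finite input alphabet, under two non-degeneracy conditions (Theorem~\ref{thm:general}).
\item[(ii)] For binary inputs, the lemma fails throughout a neighborhood of the test channel attaining the LM rate, unless that rate is zero or already meets Shannon's converse for the statistic seen by the decoder. We also determine the channel pairs for which the lemma holds under every metric that it permits (Theorem~\ref{thm:binary}(b),(c)).
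\item[(iii)] For binary-input test channels with positive entries, \cite[Proposition~6.5]{Bal} holds only if its restriction is vacuous. In all of the binary failures in (i), ordinary random coding already refutes it (Theorem~\ref{thm:restriction}).
\item[(iv)] For binary inputs, the direction of \cite[Lemma~4.4]{Bal} needed for the converse is true. Proposition~6.7 of \cite{Bal} is false as stated, but the consequence needed for the converse is true when the distortion constraint is strict (Theorem~\ref{thm:other}).
\end{itemize}
Like the permutation lemma itself, (i) and (ii) concern the \emph{maximal} error probability. In contrast with \cite{Diag}, the codewords that we show to fail on the test channel are a small fraction of the code. Accordingly, we do not claim that the mismatch capacity exceeds the LM rate for all of these channels.

\subsection{Problem Setup}

{\bf Codes and channels.} The alphabets $\cX$ and $\cY$ are finite, $W=\{W_x(y)\}$ is the true channel, and $P$ is a rational input distribution. We assume that $P$ and the output marginal $\mu=PW$ have positive entries. The metric $q(x,y)$ is positive, and we work with the finite distortion $d_x(y)=-\log q(x,y)$. All codes consist of sequences of type $P$. When $\bx$ is sent and $\by$ is received, an error occurs if another codeword $\bxb$ has $d^n(\bxb,\by)\le d^n(\bx,\by)$, where $d^n(\bx,\by)=\sum_j d_{x_j}(y_j)$. In this case we say that $\bxb$ \emph{beats} $\bx$. Logarithms are natural.

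A channel $K$ gives rise to the memoryless channel $K^n$ and to the \emph{combinatorial channel} $K_n$, whose output is uniform among the sequences of conditional type $K$ given the input. Whenever combinatorial channels appear, the channels are understood to be rational, and $n$ runs over the multiples of a common denominator $n_0$ of the numbers $P(x)K_x(y)$. We write $\Pe(\bx,\cdot)$ for the error probability of $\bx$ on a given channel, and $\Pe(\cdot)$ for its maximum over the code. The method of types \cite[Ch.~2]{CK} gives
\begin{equation}
K_n(\by|\bx)\le (n+1)^{|\cX||\cY|}K^n(\by|\bx), \label{eq:poly}
\end{equation}
so exponentially small probabilities under $K^n$ remain so under $K_n$. As in \cite{Bal}, $\Upsilon(\{a_n\})$ equals $1$ if $\liminf_n a_n>0$, and $0$ otherwise.

{\bf The LM rate.} With $d(P,K)=\sum_{x,y}P(x)K_x(y)d_x(y)$, the LM rate is
\begin{equation}
\Ilm(P)=\min\big\{I(P,V):\ PV=\mu,\ d(P,V)\le d(P,W)\big\}. \label{eq:LM}
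\end{equation}
Define
\[
d_{\min}=\min_{K:\,PK=\mu}d(P,K),\qquad \dind=\sum_{x,y}P(x)\mu(y)d_x(y),
\]
and note that $\Ilm(P)>0$ if and only if $d(P,W)<\dind$.

\begin{definition}
A channel $K$ with $PK=\mu$ is \emph{tight} if $d(P,K)=d(P,W)$, and \emph{regular} if $d_{\min}<d(P,K)<\dind$.
\end{definition}

If $K$ has positive entries and $d(P,K)<\dind$, then it is regular, since the channel $K_x+\epsilon(K_x-\mu)$ has smaller distortion.

{\bf Equivalent outputs.} Two outputs $y,y'$ are \emph{equivalent} if $d_x(y)-d_x(y')$ does not depend on $x$. The decoder treats such outputs identically. We write $\overline K$ for the channel obtained from $K$ by merging each equivalence class into one symbol. Thus, $I(P,\oW)$ is the mutual information available to the decoder, and it bounds every rate achievable with composition $P$.

\subsection{Related Work}

{\bf The claimed converse.} The closest work is \cite{Diag}, which builds on the counter-example of \cite{Counter}. All statements attributed below to \cite{Bal} are taken in the form given in \cite{Diag}. From that paper we also borrow the description of the selector by an augmented channel, and the approach of bounding the restricted error probability by the method of types.

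{\bf Random coding.} The exponential form of the minimizer in \eqref{eq:LM} underlies the dual expression of Merhav \emph{et al.}~\cite{MKLS}, who also showed that random codes fail above the LM rate. We use both ideas. Our main code is a single cloud of the superposition ensemble of \cite{SMG,SB15}, and one of our rate conditions is the same-cloud condition of those works. The difference is that we include the cloud center in the code, and choose the cloud to make this codeword fail on the test channel alone.

{\bf Valid channel comparisons.} Asadi Kangarshahi and Guill\'en i F\`abregas \cite{KG} and Somekh-Baruch \cite{SBgenie} obtain converse bounds from couplings in which errors on an auxiliary channel force errors on the true one. Lemma~\ref{lem:mono} below is a binary-input version of the coupling in \cite{KG}.

\section{Claimed Steps and Main Results}

\subsection{Summary of the Claimed Steps}

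In this subsection, $\cX=\{0,1\}$ and $P=(p_0,p_1)$. A test channel $V$ is \emph{admissible} if
\[
PV=PW,\qquad I(P,V)\le I(P,W),\qquad d(P,V)\le d(P,W).
\]
For such $V$, the permutation lemma asserts that
\begin{equation}
\Upsilon(\{\Pe(V_n)\})\le\Upsilon(\{\Pe(W_n)\})\quad\text{for every sequence of codes.} \label{eq:PL}
\end{equation}

{\bf Restricted errors.} Suppose that $PV=PW$ and $V\ne W$, so that $p_0(V_0-W_0)=-p_1(V_1-W_1)$. For $a\in\{0,1\}$, let $\cY_a^+=\{y:V_a(y)>W_a(y)\}$, and let $\Delta V_a$ be the distribution proportional to $[V_a-W_a]^+$. There is then a constant $\kappa>0$ with
\begin{equation}
p_a(V_a-W_a)=\kappa(\Delta V_a-\Delta V_{1-a}),\qquad a\in\{0,1\}. \label{eq:kappa}
\end{equation}
Define a channel $S$ with output $(y,z)\in\cY\times\{0,1\}$ by
\[
S(y,0|x)=\min\{V_x(y),W_x(y)\},\qquad S(y,1|x)=[V_x(y)-W_x(y)]^+.
\]
Given the transmitted codeword $\bx$, draw $(\bY,\bZ)\sim S_n(\cdot|\bx)$, so that $\bY\sim V_n(\cdot|\bx)$. Coordinate $j$ is \emph{selected} if $Z_j=1$. For each $a$, exactly $n\kappa$ coordinates with $x_j=a$ are selected, and their outputs have type $\Delta V_a$. For a competitor $\bxb$, set\footnote{In \cite{Diag}, the condition $x_j=a$ is written as $Y_j\in\cY_a^+$, which is equivalent on selected coordinates. The transmitted codeword always satisfies \eqref{eq:restr}.}
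\[
k_{ab}(y)=|\{j:Z_j=1,\ x_j=a,\ \bar x_j=b,\ Y_j=y\}|,\qquad k_{ab}=\sum_yk_{ab}(y).
\]
The \emph{restricted error probability} $\hPe(\bx,V_n)$ with tolerance $\alpha_n$ is the probability that $\bx$ is beaten by a competitor satisfying
\begin{equation}
|k_{ab}(y)-k_{ab}\Delta V_a(y)|\le\alpha_nk_{ab}\quad\text{for all }a,b,y. \label{eq:restr}
\end{equation}
Its maximum over the code is $\hPe(V_n)$. Interchanging $V$ and $W$ defines $\hPe(W_n)$.

{\bf The intermediate claims.} Propositions 6.5 and 6.7 of \cite{Bal} assert, respectively, that
\begin{align}
\Upsilon(\{\Pe(V_n)\})&=\Upsilon(\{\hPe(V_n)\}), \label{eq:65}\\
\Upsilon(\{\hPe(V_n)\})&\le\Upsilon(\{\hPe(W_n)\}) \label{eq:67}
\end{align}
for every sequence of codes and some tolerances with $\alpha_n\to0$ and $\alpha_n\sqrt n\to\infty$. We allow the tolerances to depend on the codes. Finally, the combinatorial approximation lemma \cite[Lemma~4.4]{Bal} asserts that $\Upsilon(\{\Pe(K_n)\})=\Upsilon(\{\Pe(K^n)\})$.

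\subsection{Main Results}

The first theorem supplies the counter-examples. It requires neither binary inputs nor rational channels.

\begin{theorem}\label{thm:general}
Let $W$ be regular, and let $V$ be a tight channel such that $\oV\neq\oW$ and $\oV$ is not deterministic. Then there is a constant $c>0$ such that, for all large $n$ with $nP$ integer-valued, some code with at least $e^{cn}$ codewords satisfies
\begin{equation}
\Pe(W^n)\le e^{-cn},\qquad \Pe(V^n)\ge1-e^{-cn}. \label{eq:sep}
\end{equation}
\end{theorem}

For binary inputs, this leads to necessary and sufficient conditions.

\begin{theorem}\label{thm:binary}
Let $\cX=\{0,1\}$.
\begin{enumerate}[label=(\alph*)]
\item For a tight channel $V$, the claim \eqref{eq:PL} holds if and only if $\Ilm(P)=0$ or $\oV=\oW$. In all other cases, if $R$ is the limiting rate of any sequence of codes with $\Pe(W^n)\to0$, then there is a sequence of codes with limiting rate $R$ such that $\Pe(W_n)\to0$ and $\Pe(V_n)\to1$.
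\item If $0<\Ilm(P)<I(P,\oW)$, then there is an $\eta>0$ such that \eqref{eq:PL} fails for every admissible $V$ with $I(P,V)\le\Ilm(P)+\eta$.
\item Suppose that $PV=PW$ and $I(P,V)\le I(P,W)$. Then \eqref{eq:PL} holds for every distortion with $d(P,V)\le d(P,W)$ if and only if $V_1-W_1$ has at most two non-zero entries or $W_1-W_0$ is a scalar multiple of $V_1-W_1$.
\end{enumerate}
\end{theorem}

Under the hypothesis of (b), the valid instances of the permutation lemma therefore cannot give the bound $R\le\Ilm(P)$, even in a limit. The next two theorems concern the intermediate claims.

\begin{theorem}\label{thm:restriction}
Let $\cX=\{0,1\}$, $PV=PW$, and $V\ne W$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $V$ is regular and that $\cY_0^+$ or $\cY_1^+$ contains two inequivalent outputs. Then there are constants $c,\alpha>0$ and codes of positive rate such that, for all large $n$, the \emph{average} error probability on $V_n$ is at least $1-e^{-cn}$, while $\hPe(V_n)\le e^{-cn}$ whenever $\alpha_n\le\alpha$.
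\item Suppose that $V$ has positive entries. Then the claim \eqref{eq:65} holds if and only if $|\cY_0^+|=|\cY_1^+|=1$, in which case every competitor satisfies \eqref{eq:restr}.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:other}
Let $\cX=\{0,1\}$.
\begin{enumerate}[label=(\alph*)]
\item For every channel $K$, code, and codeword, $\Pe(\bx,K_n)\le4^{|\cY|-1}\Pe(\bx,K^n)$.
\item If $PV=PW$ and $d(P,V)<d(P,W)$, then there are constants $C,\alpha>0$ such that $\hPe(\bx,V_n)\le C\Pe(\bx,W_n)$ for every code, codeword, and tolerance $\alpha_n\le\alpha$.
\item If $PV=PW$, both channels have positive entries, and exactly one of $\cY_0^+,\cY_1^+$ is a singleton, then the claim \eqref{eq:67} fails for every distortion.
\end{enumerate}
\end{theorem}

The counter-examples in Theorems \ref{thm:restriction}(b) and \ref{thm:other}(c) have rate zero, and use the fact that $\Upsilon$ is defined by a limit inferior.

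\subsection{Useful Observations}

For $s>0$ and $h:\cX\to\mathbb R$, define the backward channel
\begin{equation}
g_{s,h}(x|y)=\frac{e^{h(x)-sd_x(y)}}{\Phi(y)},\qquad \Phi(y)=\sum_{x'}e^{h(x')-sd_{x'}(y)}. \label{eq:gibbs}
\end{equation}
We have $g_{s,h}(\cdot|y)=g_{s,h}(\cdot|y')$ exactly when $y$ and $y'$ are equivalent. The following fact is standard (cf.~\cite{MKLS}).

\begin{lemma}\label{lem:gibbs}
If $W$ is regular, then the minimizer $V^*$ in \eqref{eq:LM} is unique and tight, and $P(x)V^*_x(y)=\mu(y)g^*(x|y)$ for some $g^*$ of the form \eqref{eq:gibbs}. Moreover, every tight $V$ satisfies
\begin{equation}
\E_{P\times V}\Big[\log\frac{g^*(X|Y)}{P(X)}\Big]=\Ilm(P)>0. \label{eq:tightid}
\end{equation}
\end{lemma}
\begin{proof}
We are minimizing the strictly convex function $D(\cdot\|P\times\mu)$ over a polytope of joint laws. Since $d(P,W)>d_{\min}$, the polytope contains a law with positive entries. The minimizer is then positive, because $t\log t$ has slope $-\infty$ at zero. The Lagrange conditions give the form \eqref{eq:gibbs} with $s\ge0$. The value $s=0$ would give $P\times\mu$, which is infeasible. Hence $s>0$ and the distortion constraint is active. The expectation in \eqref{eq:tightid} depends on $V$ only through $PV$ and $d(P,V)$, so it equals its value at $V^*$.
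\end{proof}

For the rest of this subsection, let $\cX=\{0,1\}$ and $\ell(y)=d_0(y)-d_1(y)$. The equivalence classes are the level sets of $\ell$, and $\bxb$ beats $\bx$ exactly when
\begin{equation}
G(\by):=\sum_{j:\,x_j=0,\,\bar x_j=1}\ell(y_j)-\sum_{j:\,x_j=1,\,\bar x_j=0}\ell(y_j)\ \ge\ 0. \label{eq:G}
\end{equation}
The two sums have equally many terms. When $PK=\mu$, we have
\begin{equation}
d(P,K)=\langle\mu,d_0\rangle-p_1\langle K_1,\ell\rangle=\dind-p_0p_1\langle K_1-K_0,\ell\rangle. \label{eq:dbinary}
\end{equation}

Order $\cY$ so that $\ell$ is non-decreasing, breaking ties in any way. We call $K'$ \emph{worse} than $K$ if $K'_0(A)\ge K_0(A)$ and $K'_1(A)\le K_1(A)$ for every upper set $A=\{y':y'\ge y\}$.

\begin{lemma}\label{lem:mono}
If $K$ and $K'$ are conditional types and $K'$ is worse than $K$, then $\Pe(\bx,K'_n)\ge\Pe(\bx,K_n)$.
\end{lemma}
\begin{proof}
On each set $\{j:x_j=a\}$, list the outputs of the two channels in increasing order, and apply the same uniformly random permutation to both lists. The output of $K'_n$ is then no smaller than that of $K_n$ where $x_j=0$, and no larger where $x_j=1$. Its value of \eqref{eq:G} is therefore at least as large for every competitor.
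\end{proof}

\begin{lemma}\label{lem:anti}
Let $\Sigma$ be the sum of $k$ draws without replacement from a finite list of real numbers. Then $\Pp[\Sigma\ge\E\Sigma]$ and $\Pp[\Sigma\le\E\Sigma]$ are bounded below by a positive constant that depends only on the empirical distribution of the list.
\end{lemma}
\begin{proof}
This is a standard fourth-moment argument; see Appendix~\ref{app:anti}.
\end{proof}

\section{Failure of the Permutation Lemma}

We first describe the idea. Around a codeword $\bx$, we place just enough satellites that one of them is likely to beat $\bx$ on $V$. Their joint type with $\bx$ is chosen to suit $V$, so that a higher satellite rate would be needed to cause errors on $W$. The satellites must also be decodable among themselves on $W$. This turns out to hold with room to spare, because they are necessarily correlated with $\bx$.

\subsection{A Code with One Cloud}

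Let $PV=PW$, and consider a law of $(T,X,Y,\Xb)$ of the form
\begin{equation}
J(t,x,y,\bar x)=\tau(t)P(x)V_x(y)\pi_t(\bar x|y),\qquad J_{\Xb}=P,\qquad \E_J[d_{\Xb}(Y)]=d(P,V), \label{eq:J}
\end{equation}
where $T$ is a finite time-sharing variable, and $\tau$ and the $\pi_t$ have positive entries. The variable $X$ represents the center, and $\Xb$ a satellite. Set $U=(T,X)$ and $Q=J_{U\Xb}$. For a law $\Lambda$ of $(U,Y)$ with $\Lambda_U=Q_U$, define
\begin{equation}
r(\Lambda)=\min\big\{I_{\tJ}(\Xb;Y|U):\ \tJ_{UY}=\Lambda,\ \tJ_{U\Xb}=Q,\ \E_{\tJ}[d_{\Xb}(Y)]\le d(P,W)\big\}, \label{eq:r}
\end{equation}
with $\min\emptyset=\infty$. Sending the center or a satellite over $W$ gives, respectively, the laws
\[
\Lc(u,y)=Q_U(u)W_x(y),\qquad \Ls(u,y)=\sum_{\bar x}Q(u,\bar x)W_{\bar x}(y),\qquad u=(t,x).
\]

\begin{lemma}\label{lem:cloud}
Suppose that $\oV$ is not deterministic, and that some $J$ as in \eqref{eq:J} satisfies
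\begin{equation}
r(\Lc)>I_J(\Xb;Y|U),\qquad r(\Ls)>I_J(\Xb;Y|U),\qquad \E_{\Ls}[d_X(Y)]>d(P,W). \label{eq:three}
\end{equation}
Then the conclusion of Theorem~\ref{thm:general} holds.
\end{lemma}
\begin{proof}
The proof combines packing, covering, and expurgation, and is given in Appendix~\ref{app:cloud}.
\end{proof}

The three conditions rule out the three kinds of error on $W$: a satellite beating the center, a satellite beating another satellite, and the center beating a satellite.

\subsection{Two Lemmas on Backward Channels}

Fix $s>0$ and backward channels $g_t=g_{s,h_t}$ with normalizers $\Phi_t$. Define
\[
(\Lambda g)(u,\bar x)=\sum_y\Lambda(u,y)g_t(\bar x|y),\qquad
\delta=\sum_{t,y}\tau(t)\mu(y)D\big(\pi_t(\cdot|y)\,\|\,g_t(\cdot|y)\big).
\]

\begin{lemma}\label{lem:dual}
For every $\Lambda$ with $\Lambda_U=Q_U$,
\begin{align}
r(\Lambda)-I_J(\Xb;Y|U)\ \ge\ &D(Q\|\Lambda g)-\delta-s\big(d(P,W)-d(P,V)\big)\notag\\
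&-\big(\E_\Lambda[\log\Phi_T(Y)]-\E_J[\log\Phi_T(Y)]\big). \label{eq:dual}
\end{align}
\end{lemma}
\begin{proof}
For any $\tJ$, we have $D(\tJ\|\tJ_{UY}\times g)=-H_{\tJ}(\Xb|U,Y)-\E_{\tJ}[\log g_T(\Xb|Y)]$. When $\tJ_{U\Xb}=Q$, this gives
\[
I_{\tJ}(\Xb;Y|U)=H_Q(\Xb|U)+\E_Q[h_T(\Xb)]-\E_{\tJ}\big[s\,d_{\Xb}(Y)+\log\Phi_T(Y)\big]+D(\tJ\|\tJ_{UY}\times g).
\]
For $\tJ=J$, the distortion is $d(P,V)$ and the divergence is $\delta$. For $\tJ$ feasible in \eqref{eq:r}, the distortion is at most $d(P,W)$, and the divergence is at least $D(Q\|\Lambda g)$ by data processing. Subtracting proves \eqref{eq:dual}.
\end{proof}

We write $V_xg$ for the distribution $\sum_yV_x(y)g(\cdot|y)$ on $\cX$.

\begin{lemma}\label{lem:separate}
If $\oV\ne\oW$, then for every $s>0$ there are $h$ and $x$ such that $V_xg_{s,h}\ne W_xg_{s,h}$.
\end{lemma}
\begin{proof}
Choose $x$ with $\oV_x\ne\oW_x$. Let $y$ range over one representative of each equivalence class, and let $c_y$ be the mass of that class under $V_x-W_x$. The positive vectors $v_y=(e^{-sd_{\bar x}(y)})_{\bar x\in\cX}$ are pairwise non-proportional. Fix $\bar x$, and suppose that $V_xg_{s,h}=W_xg_{s,h}$ for all $h$. Setting $\zeta=e^h$ and clearing denominators gives
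\[
\sum_yc_yv_y(\bar x)\prod_{y'\ne y}\langle\zeta,v_{y'}\rangle=0
\]
for all positive $\zeta$. The left-hand side is a polynomial, so it vanishes for all real $\zeta$. For each $y$, some $\zeta$ is orthogonal to $v_y$ but to no other $v_{y'}$, and this choice gives $c_y=0$. This contradicts the choice of $x$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

Take $g^*$ and its parameter $s$ from Lemma~\ref{lem:gibbs}, and let $g_1=g_{s,h}$ be given by Lemma~\ref{lem:separate}. For small $\epsilon>0$, let $T\in\{0,1\}$ and
\[
\tau(1)=\epsilon,\qquad \pi_1=g_1,\qquad \pi_0=\frac{g^*-\epsilon g_1}{1-\epsilon},\qquad g_0=g^*.
\]
Since $g^*$ is positive and $\pi_0=g^*+O(\epsilon)$, the channel $\pi_0$ is positive and $\delta=O(\epsilon^2)$. The average of $\pi_T$ is exactly $g^*$, so $(\Xb,Y)\sim P\times V^*$. As $V^*$ and $V$ are both tight, \eqref{eq:J} holds and the distortion term in \eqref{eq:dual} vanishes. We now verify \eqref{eq:three}.

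{\bf A satellite against the center.} Under both $\Lc$ and $J$, the pair $(T,Y)$ has law $\tau\times\mu$, so the last term in \eqref{eq:dual} is zero. Keeping only the part of the divergence with $T=1$ gives
\[
r(\Lc)-I_J(\Xb;Y|U)\ge\epsilon\sum_xP(x)D(V_xg_1\|W_xg_1)-O(\epsilon^2).
\]
By the choice of $g_1$, this is positive for small $\epsilon$.

{\bf A satellite against a satellite.} Under both $\Ls$ and $J$, we have $Y\sim\mu$ and $\Pp[T=1]=\epsilon$. The last term in \eqref{eq:dual} is therefore $O(\epsilon)$. Let $A$ be the stochastic matrix on $\cX$ whose row $x$ is $W_xg^*$. Keeping only the part of the divergence with $T=0$ gives
\[
r(\Ls)-I_J(\Xb;Y|U)\ge(1-\epsilon)\sum_xP(x)D\big(V_x\pi_0\,\|\,(V_x\pi_0)A\big)-O(\epsilon).
\]
As $\epsilon\to0$, the right-hand side tends to $\sum_xP(x)D(V_xg^*\|(V_xg^*)A)$. The matrix $A$ is positive and $PA=P$, so $P$ is its only stationary distribution. Thus, the limit can vanish only if $V_xg^*=P$ for all $x$, which would give $\sum_x(V_xg^*)(x)=1$. However, Jensen's inequality and \eqref{eq:tightid} give
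\[
\sum_x(V_xg^*)(x)=\E_{P\times V}\Big[\frac{g^*(X|Y)}{P(X)}\Big]\ge e^{\Ilm(P)}>1.
\]
The second condition in \eqref{eq:three} therefore holds for small $\epsilon$.

{\bf The center against a satellite.} Consider the Markov chain $X\to Y\to\Xb\to Y'$ with $X\sim P$ and transitions $V$, $g^*$, and $W$. The law of $(X,Y')$ is the $(X,Y)$-marginal of $\Ls$. Since $\oV$ is not deterministic, some row of $V$ gives positive probability to two outputs with different $g^*(\cdot|y)$. Hence $I(Y;\Xb|X)>0$, and
\[
I(X;Y')\le I(X;\Xb)=I(Y;\Xb)-I(Y;\Xb|X)<\Ilm(P).
\]
The pair $(X,Y')$ has marginals $P$ and $\mu$, so it must violate the distortion constraint in \eqref{eq:LM}. This is the third condition in \eqref{eq:three}, and Lemma~\ref{lem:cloud} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:binary}}

We begin with a uniqueness property. By \eqref{eq:dbinary}, attaining $d_{\min}$ amounts to maximizing $\langle K_1,\ell\rangle$ over distributions with $p_1K_1\le\mu$. A maximizer must fill the level sets of $\ell$ in decreasing order. Consequently,
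\begin{equation}
\text{all $K$ with $PK=\mu$ and $d(P,K)=d_{\min}$ have the same $\overline K$.} \label{eq:unique}
\end{equation}

{\bf Part (a).} If $\oV=\oW$, then $\Pe(V_n)=\Pe(W_n)$ for every code. If $\Ilm(P)=0$, then $\langle W_1-W_0,\ell\rangle\le0$ by \eqref{eq:dbinary}, so \eqref{eq:G} has non-negative mean under $W_n$. Its two sums are independent samples without replacement. By Lemma~\ref{lem:anti}, $\Pe(W_n)$ is bounded below by a positive constant for all codes with at least two codewords. A code with one codeword has no errors on either channel. Thus, \eqref{eq:PL} holds in both cases.

Now let $\Ilm(P)>0$ and $\oV\ne\oW$. By \eqref{eq:unique}, $W$ is regular, and hence so is $V$. If $\oV$ were deterministic, $\ell$ would be constant on the support of each row of $V$. Its value for $V_1$ would be the larger one, since $d(P,V)<\dind$. This would give $d(P,V)=d_{\min}$, a contradiction. Theorem~\ref{thm:general} therefore applies, and \eqref{eq:sep} and \eqref{eq:poly} contradict \eqref{eq:PL}.

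For the statement about rates, let $\cC_n$ have limiting rate $R$ and vanishing maximal error on $W^n$. Let $k=n_0\lceil\sqrt n\rceil$, let $\cC'_k$ be the code from Theorem~\ref{thm:general}, and use $\cC_{n-k}\times\cC'_k$. This code has limiting rate $R$, and an error occurs exactly when one occurs in at least one factor. Hence $\Pe(W^n)\to0$ and $\Pe(V^n)\ge1-e^{-ck}$. Theorem~\ref{thm:other}(a), which is proved independently in Section~\ref{sec:valid}, gives $\Pe(W_n)\to0$, and \eqref{eq:poly} gives $\Pe(V_n)\to1$.

{\bf Part (b).} If $d(P,W)=d_{\min}$, then \eqref{eq:unique} and data processing would give $\Ilm(P)\ge I(P,\oW)$. Thus, $W$ is regular, and in particular there are at least two equivalence classes. The minimizer $V^*$ is tight and positive, so $\overline{V^*}$ is not deterministic. It differs from $\oW$, because $I(P,\overline{V^*})\le\Ilm(P)<I(P,\oW)$. Apply Theorem~\ref{thm:general} to $V^*$, obtaining codes and a constant $c$.

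By compactness and uniqueness of the minimizer, there is an $\eta>0$ such that every admissible $V$ with $I(P,V)\le\Ilm(P)+\eta$ satisfies $V\le e^{c/2}V^*$ entrywise. The same codes then have $\Pe(V^n)\ge1-e^{-cn/2}$, and \eqref{eq:poly} shows that \eqref{eq:PL} fails.

{\bf Part (c).} Let $\nu=V_1-W_1$. The case $\nu=0$ is immediate, so assume otherwise. By \eqref{eq:dbinary}, the distortion constraint reads $\langle\nu,\ell\rangle\ge0$.

Suppose that $\nu$ has just two non-zero entries, say $\nu(y)>0>\nu(y')$. Then $\ell(y)\ge\ell(y')$, and we may order $\cY$ with $y$ above $y'$. The channel $W$ is worse than $V$, so Lemma~\ref{lem:mono} gives \eqref{eq:PL}. Next, suppose that $W_1-W_0=\lambda\nu$. If $\lambda>0$, then $W_x-\mu=p_0\lambda(V_x-W_x)$ for both $x$. Thus, $W$ is a strict convex combination of $V$ and the channel with both rows equal to $\mu$. This gives $I(P,W)<I(P,V)$, which is excluded. Hence $\lambda\le0$. Every permitted distortion then has $\Ilm(P)=0$, and the argument in part (a) gives \eqref{eq:PL} without using tightness.

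In the remaining case, the set of $\ell$ with $\langle\nu,\ell\rangle=0$ and $\langle W_1-W_0,\ell\rangle>0$ is a non-empty open subset of the hyperplane $\nu^\perp$. Since $\nu$ has at least three non-zero entries, this hyperplane differs from each of the hyperplanes $\{\ell(y)=\ell(y')\}$. The set therefore contains an $\ell$ with distinct entries. For this $\ell$, the channel $V$ is tight, $\Ilm(P)>0$, and $\oV\ne\oW$, so \eqref{eq:PL} fails by part (a). \qed

\subsection{Two Examples}

Neither example is needed for the proofs.

{\bf The instance in \cite{Diag}.} Here $p_1=0.251$, $\ell=(0,\log0.5,\log1.36)$, and
\[
W_0=(0.97,0.03,0),\qquad W_1=(0.1,0.1,0.8),\qquad V_1=(0.425,0.0001,0.5749),
\]
with $V_0$ determined by $PV=PW$. This $V$ is not quite tight, but Lemmas \ref{lem:cloud} and \ref{lem:dual} apply directly. Let $T$ be constant, let $\pi$ be the backward channel of $P\times V$, and choose $g$ to agree with $\pi$ at the first and third outputs, which gives $s\approx8.90$. The terms subtracted in \eqref{eq:dual} total less than $10^{-4}$. Given $X=1$, the probability of $\Xb=1$ is approximately $0.473$ under $Q$, $0.589$ under $\Lc g$, and $0.351$ under $\Ls g$. By Pinsker's inequality, both divergences exceed $2p_1(0.11)^2>0.006$. Finally, $\E_{\Ls}[d_X(Y)]-d(P,W)=Q(0,1)\langle W_1-W_0,\ell\rangle>0$. This recovers the failure of \eqref{eq:PL} found in \cite{Diag}.

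{\bf The condition on $\oV$ cannot be dropped.} Let $\cX=\cY=\mathbb Z_5$, let $P$ be uniform, and set $d_x(y)=f(y-x)$ with $(f(0),\dotsc,f(4))=(1,1,3,0,3)$. Let $W$ output $x$, and let $V$ output $x+1$. Then $W$ is regular, $V$ is tight, and $\oV\ne\oW$. Since $f(1-z)=f(z)$, a codeword $\bxb$ beats $\bx$ on $V$ exactly when $\bx$ beats $\bxb$ on $W$. Hence $\Pe(V^n)=\Pe(W^n)$ for every code.

\section{The Intermediate Steps}

Throughout this section, $\cX=\{0,1\}$. With $\bar\ell_a=\langle\Delta V_a,\ell\rangle$, equations \eqref{eq:kappa} and \eqref{eq:dbinary} give
\begin{equation}
d(P,W)-d(P,V)=\kappa(\bar\ell_1-\bar\ell_0). \label{eq:gap}
\end{equation}
In particular, if $V$ is tight and $\ell$ is constant on each of $\cY_0^+$ and $\cY_1^+$, then the two constants agree and $\oV=\oW$. Theorem~\ref{thm:restriction}(a) therefore covers every failure in Theorem~\ref{thm:binary}(a). It also covers the instance in \cite{Diag}.

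\subsection{Random Codes: Proof of Theorem \ref{thm:restriction}(a)}

Let $I_V$ be the value of \eqref{eq:LM} with $V$ as the true channel, and let $g^*$ be the corresponding backward channel from Lemma~\ref{lem:gibbs}.

{\bf Restricted errors.} For $\alpha\ge0$, let $\cF_\alpha$ be the set of laws $\tJ$ of $(X,Y,Z,\Xb)$ with $\tJ_{XYZ}=P\times S$, $\tJ_{\Xb}=P$, $\E_{\tJ}[d_{\Xb}(Y)]\le d(P,V)$, and
\[
\Big|\tJ(a,y,1,b)-\Delta V_a(y)\sum_{y'}\tJ(a,y',1,b)\Big|\le\alpha\quad\text{for all }a,b,y.
\]
A competitor causing a restricted error with tolerance $\alpha$ has its joint type in $\cF_\alpha$. On this set,
\[
I(\Xb;X,Y,Z)=I(\Xb;Y)+I(\Xb;X,Z|Y)\ge I_V,
\]
with equality only if $\tJ=P\times S\times g^*$. For that law, $\tJ(a,y,1,1)=\kappa\Delta V_a(y)g^*(1|y)$. By assumption, $g^*(1|\cdot)$ is non-constant on $\cY_a^+$ for some $a$, so this law is not in $\cF_0$. By compactness, there are $\alpha,\eta>0$ such that $I(\Xb;X,Y,Z)\ge I_V+2\eta$ throughout $\cF_\alpha$.

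Set $R=I_V+\eta$, and draw $\lceil e^{nR}\rceil$ codewords independently and uniformly from the type class of $P$, treating repeated entries as competitors. A random codeword forms a given joint type with fixed sequences $(\bx,\by,\boldsymbol z)$ with probability at most $\exp(-nI(\Xb;X,Y,Z)+O(\log n))$. By the union bound, the restricted error probability of any codeword has expectation at most $e^{-n\eta/2}$ for large $n$, even conditionally on the value of that codeword.

{\bf Unrestricted errors.} Since $d(P,V)>d_{\min}$, we can mix the minimizer defining $I_V$ with a small amount of a channel attaining $d_{\min}$, and round as in Appendix~\ref{app:cloud}. For some $\gamma>0$ and all large $n$, this gives a joint type with marginals $P$ and $\mu$, mutual information at most $R-\gamma$, and distortion at most $d(P,V)-\gamma$.

Condition on the first codeword being $\bx$ and its output being $\by$, which has type $\mu$. The number $N$ of other codewords having the above joint type with $\by$ is binomial, with mean $m\ge e^{n\gamma/2}$. Each such codeword $\bxb$ beats $\bx$ by at least $n\gamma$, and so differs from $\bx$ in at least $n\gamma/\max_y|\ell(y)|$ positions. Regularity gives $\langle V_1-V_0,\ell\rangle>0$. Hence, by Hoeffding's inequality and \eqref{eq:poly}, when $\bxb$ is sent over $V_n$ it is beaten by $\bx$ with probability at most $e^{-c_1n}$. Here $c_1>0$ is a constant, which we may take to be at most $\eta/4$.

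{\bf Expurgation.} Delete every codeword whose restricted error probability in the full list, with tolerance $\alpha$, exceeds $2e^{-c_1n}$. This removes all repeated codewords, and the expected fraction deleted is at most $e^{-n\eta/4}$. A codeword counted by $N$ is deleted only if competitors other than the first codeword give it a restricted error probability above $e^{-c_1n}$. Conditionally on its value and on $(\bx,\by)$, this has probability at most $e^{-n\eta/4}$. Thus, the number $N'$ of these codewords that are deleted has mean at most $me^{-n\eta/4}$. By the inequalities of Chebyshev and Markov,
\[
\Pp[N'=N]\le\Pp[N\le m/2]+\Pp[N'\ge m/2]\le 4/m+2e^{-n\eta/4}.
\]
The same bound holds with any other codeword in place of the first. Some realization therefore has an exponentially small deleted fraction, together with an exponentially small average probability that no retained codeword beats the transmitted one. Its retained codewords form the required code. \qed

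\subsection{Short Error Events: Proofs of Theorems \ref{thm:restriction}(b) and \ref{thm:other}(c)}

Choose positive integers $w_n=O(\log\log n)$ that take every positive integer value infinitely often, and write $w=w_n$. Reserve $np_1-w$ coordinates on which all codewords equal $1$. Among the others, fix $M=\lfloor np_0/w\rfloor$ disjoint blocks of size $w$. Codeword $i$ equals $1$ on block $i$, and $0$ on all other unreserved coordinates.

\begin{lemma}\label{lem:ppm}
These codes have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $y^*$ maximizes $\ell$ and that $S(y^*,z^*|0)>0$. With probability tending to one, the transmitted codeword is beaten by a competitor on whose block $(Y_j,Z_j)=(y^*,z^*)$ throughout.
\item If $|\cY_1^+|\ge2$, then $\liminf_n\hPe(V_n)=0$ for every sequence $\alpha_n\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), any such competitor satisfies \eqref{eq:G}. Under $S^n$, the probability that none exists is $(1-S(y^*,z^*|0)^w)^{M-1}\le\exp(-n^{1-o(1)})$. Now apply \eqref{eq:poly} to $S$.

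For (ii), fix $y\in\cY_1^+$, so that $0<\Delta V_1(y)<1$. When codeword $i$ is sent, every competitor has
\[
k_{10}(y)-k_{10}\Delta V_1(y)=\sum_{j\in\text{block }i}\xi_j,\qquad \xi_j=Z_j\big(\1\{Y_j=y\}-\Delta V_1(y)\big).
\]
Let $n\to\infty$ along the subsequence on which $w_n$ equals a fixed $w$. The sum has finitely many possible values and $\alpha_nk_{10}\le\alpha_nw\to0$, so \eqref{eq:restr} eventually forces the sum to be zero. The joint law of its $w$ terms does not depend on $i$, and converges to that of i.i.d.~variables $\xi'_1,\dotsc,\xi'_w$ generated by $S(\cdot,\cdot|1)$. Hence
\[
\liminf_n\hPe(V_n)\le\Pp[\xi'_1+\dotsb+\xi'_w=0]\quad\text{for every }w.
\]
The $\xi'_j$ have mean zero and positive variance, so the right-hand side tends to zero as $w\to\infty$ by the central limit theorem.
\end{proof}

{\bf Theorem \ref{thm:restriction}(b).} If both sets $\cY_a^+$ are singletons, the left-hand side of \eqref{eq:restr} is always zero, and $\hPe(V_n)=\Pe(V_n)$. Otherwise, label the inputs so that $|\cY_1^+|\ge2$. Since $V_0(y^*)>0$, part (i) applies for some $z^*$ and gives $\Pe(V_n)\to1$. Together with part (ii), this contradicts \eqref{eq:65}. \qed

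{\bf Theorem \ref{thm:other}(c).} Label the inputs so that $|\cY_1^+|=1<|\cY_0^+|$. Both channels are positive, so part (i) applies with $z^*=0$. The resulting competitor has $k_{01}=0$ and $k_{00}(y)=n\kappa\Delta V_0(y)$, and the conditions with $a=1$ are vacuous. It therefore satisfies \eqref{eq:restr} for every tolerance, and $\hPe(V_n)\to1$. Interchanging $V$ and $W$ interchanges $\cY_0^+$ and $\cY_1^+$, so part (ii) gives $\liminf_n\hPe(W_n)=0$. This contradicts \eqref{eq:67}. \qed

\subsection{The Valid Steps: Proof of Theorem \ref{thm:other}(a),(b)}\label{sec:valid}

{\bf Part (a).} A comparison with one-sided perturbations of $K$ was already attempted in \cite{Bal}. We compare $K$ only with those types that are worse than it. Under $K^n(\cdot|\bx)$, the event that the conditional type is worse than $K$ is an intersection of $2(|\cY|-1)$ events, one for each input symbol and each proper non-empty upper set. Each event requires a binomial count to lie weakly on one side of its mean. That mean is an integer and hence a median \cite{KB}, so each event has probability at least $1/2$.

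The events for input $0$ are increasing in the outputs, those for input $1$ are decreasing, and the two groups are independent. Harris's inequality \cite{Harris} states that events that are all increasing, or all decreasing, in independent variables are positively correlated. The intersection therefore has probability at least $4^{-(|\cY|-1)}$. Given its conditional type $K'$, the output has law $K'_n(\cdot|\bx)$, and Lemma~\ref{lem:mono} completes the proof. \qed

{\bf Part (b).} We use Balakirsky's idea of exchanging the selected symbols, but replace his concentration step by Lemma~\ref{lem:anti}. This avoids the difficulty with small counts $k_{ab}$ pointed out in \cite[Section~3.4.1]{Diag}. By \eqref{eq:gap}, the constant $\alpha=(\bar\ell_1-\bar\ell_0)/\sum_y|\ell(y)|$ is positive.

Draw $(\bY,\bZ)\sim S_n(\cdot|\bx)$. For each $a$ independently, overwrite the $n\kappa$ selected outputs having $x_j=a$ by a uniformly random sequence of type $\Delta V_{1-a}$, and call the result $\bY'$. By \eqref{eq:kappa}, $\bY'$ has conditional type $W$. Its law is invariant under permutations preserving $\bx$, so $\bY'\sim W_n(\cdot|\bx)$.

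Condition on a value of $(\bY,\bZ)$ giving a restricted error, and fix a competitor that causes it. By \eqref{eq:restr} and $\alpha_n\le\alpha$, the selected coordinates contribute
\[
\sum_yk_{01}(y)\ell(y)\le k_{01}\bar\ell_1\qquad\text{and}\qquad\sum_yk_{10}(y)\ell(y)\ge k_{10}\bar\ell_0
\]
to the first and second sums in $G(\bY)$. Their contributions to the two sums in $G(\bY')$ are independent samples without replacement, with means $k_{01}\bar\ell_1$ and $k_{10}\bar\ell_0$. By Lemma~\ref{lem:anti}, with probability at least a constant $1/C$, the first is at least its mean and the second is at most its mean. On this event, $G(\bY')\ge G(\bY)\ge0$. Averaging gives $\Pe(\bx,W_n)\ge\hPe(\bx,V_n)/C$. \qed

{\bf Consequence for the claimed converse.} At rates above $I(P,V)$, Fano's inequality keeps $\Pe(V_n)$ bounded away from zero \cite[Section~3.1]{Diag}. If $PV=PW$ and $d(P,V)<d(P,W)$, we have now shown that
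\[
\hPe(V_n)\le C\,\Pe(W_n)\le C\,4^{|\cY|-1}\Pe(W^n)
\]
for all small tolerances. When $W$ is regular and rational, rational channels $V$ of this kind approach the minimum in \eqref{eq:LM}. For such $W$, the passage from $\Pe(V_n)$ to $\hPe(V_n)$ is thus the only missing link in Balakirsky's argument.

\section{Conclusion}

For binary inputs and positive metrics, the failure found in \cite{Diag} occurs whenever $0<\Ilm(P)<I(P,\oW)$, and for every test channel that nearly attains the LM rate. Its source is the restriction step \cite[Proposition~6.5]{Bal}, as the other steps have valid replacements.

We have not classified \eqref{eq:PL} for a fixed metric and all test channels with $d(P,V)<d(P,W)$. Nor have we classified the version of \eqref{eq:PL} for the average error probability, which would also suffice for a converse.

\appendix

\section{Proof of Lemma \ref{lem:cloud} (Code with One Cloud)}\label{app:cloud}

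We use the following consequence of the integrality of network flows. A non-negative matrix with integer row and column sums can be rounded, entry by entry, to adjacent integers without changing those sums.

{\bf The ensemble.} Choose $R$ with $I_J(\Xb;Y|U)<R<\min\{r(\Lc),r(\Ls)\}$. Round $nQ_{X\Xb}$ as above, and then divide each entry among the values of $T$. This gives joint types $Q_n=Q+O(1/n)$ whose $X$- and $\Xb$-marginals are exactly $P$. Fix $\bu=(\boldsymbol t,\bx)$ with type equal to the $U$-marginal of $Q_n$. Draw $\lceil e^{nR}\rceil$ satellites independently and uniformly from the sequences having joint type $Q_n$ with $\bu$. The initial list consists of these satellites and the center $\bx$, with repeated entries treated as competitors.

For a fixed $\by$ and any joint type $\tJ$ consistent with $(\bu,\by)$ and $Q_n$, a satellite forms the type $\tJ$ with $(\bu,\by)$ with probability \cite[Ch.~2]{CK}
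\begin{equation}
\exp\big(-nI_{\tJ}(\Xb;Y|U)+O(\log n)\big). \label{eq:type}
\end{equation}

{\bf Errors on $W$.} By compactness, there is an $\eta>0$ such that, for $\Lambda\in\{\Lc,\Ls\}$, every law meeting the constraints in \eqref{eq:r} to within $\eta$ has $I(\Xb;Y|U)\ge R+\eta$.

Send the center or a satellite over $W^n$. Except with exponentially small probability, its distortion is at most $n(d(P,W)+\eta)$, and the type of $(\bu,\bY)$ is within $\eta$ of $\Lc$ or $\Ls$, respectively. The satellites that were not sent are independent of $\bY$. By \eqref{eq:type} and a union bound over satellites and types, the probability that one of them causes an error is exponentially small.

When a satellite is sent, its normalized distortion concentrates at $d(P,W)$, while that of the center concentrates at the larger value $\E_{\Ls}[d_X(Y)]$. The center therefore also causes an error with exponentially small probability. In summary, for some $c_0>0$ and all large $n$, every entry of the list has ensemble-average error probability at most $e^{-2c_0n}$.

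{\bf Expurgation.} Delete each satellite whose error probability on $W^n$, computed in the initial list, exceeds $e^{-c_0n}$. This removes all repetitions. A given satellite is deleted with probability $\beta\le e^{-c_0n}$. The permutations preserving $\bu$ preserve the ensemble, and act transitively on the possible satellites. Hence, the deletion probability is still $\beta$ \emph{conditionally on the value of that satellite}.

{\bf Errors on $V$.} Since $\oV$ is not deterministic, there are a value $u$ and inequivalent outputs $y,y'$ with $J_{UY}(u,y)>0$ and $J_{UY}(u,y')>0$. Choose $\bar x,\bar x'$ such that
\[
d_{\bar x}(y)+d_{\bar x'}(y')<d_{\bar x}(y')+d_{\bar x'}(y).
\]
Add a small mass to $J(u,y,\bar x)$ and $J(u,y',\bar x')$, and remove the same mass from $J(u,y',\bar x)$ and $J(u,y,\bar x')$. This is possible because the $\pi_t$ are positive. The resulting law $J'$ has the same $(U,Y)$- and $(U,\Xb)$-marginals as $J$, and
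\begin{equation}
\E_{J'}[d_{\Xb}(Y)]<d(P,V),\qquad I_{J'}(\Xb;Y|U)<R. \label{eq:Jprime}
\end{equation}

Call $\by$ \emph{typical} if the type of $(\bu,\by)$ is within $\eta'$ of $J_{UY}$. For such $\by$, there is a joint type $J_{\by}$ that is consistent with $(\bu,\by)$ and $Q_n$, and lies within $O(\eta'+1/n)$ of $J'$. To construct it, treat each matrix $nJ'(u,\cdot,\cdot)$ separately. Scale down the rows and then the columns whose sums exceed the required counts, add the normalized outer product of the row and column deficits, and round.

By \eqref{eq:Jprime}, we can fix $\eta'>0$ so small that the following two statements hold for all large $n$ and all typical $\by$. First, every satellite of type $J_{\by}$ beats $\bx$. Second, by \eqref{eq:type}, the number $N$ of these satellites is binomial with mean $m\ge e^{c_1n}$, for a constant $c_1>0$. The number $N'$ of them that are deleted has mean $\beta m$, by the conditional property above. Thus,
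\[
\Pp[N'=N]\le\Pp[N\le m/2]+\Pp[N'\ge m/2]\le4e^{-c_1n}+2e^{-c_0n}.
\]
Under $V^n(\cdot|\bx)$, the output is independent of the satellites, and is typical except with exponentially small probability. After expurgation, the probability of decoding the center correctly on $V^n$ therefore has an exponentially small ensemble average.

{\bf Completion of the argument.} Add together this correct-decoding probability, the error probability of the center on $W^n$, and the fraction of satellites deleted. The sum has an exponentially small expectation, so it is exponentially small for some realization. Every retained satellite has error probability at most $e^{-c_0n}$ on $W^n$. Since $R>0$, the resulting code has the required size and satisfies \eqref{eq:sep} for some $c>0$. \qed

\section{Proof of Lemma \ref{lem:anti} (Sampling Without Replacement)}\label{app:anti}

Let the list have length $L$, variance $\sigma^2$, and fourth central moment $m_4$. If $\sigma=0$ or $k\in\{0,L\}$, both probabilities equal one. Otherwise, set $\xi=\Sigma-\E\Sigma$. Passing to the complementary sample changes only the sign of $\xi$, so we may assume that $k\le L/2$. Then
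\[
\E[\xi^2]=k\sigma^2\frac{L-k}{L-1}\ge\frac{k\sigma^2}{2}.
\]
The expectation of a continuous convex function of $\Sigma$ is at most its value under sampling with replacement \cite[Theorem~4]{Hoeffding}. Hence $\E[\xi^4]\le km_4+3k(k-1)\sigma^4\le3k^2m_4$. Using H\"older's inequality, the identity $\E|\xi|=2\E[\xi\1\{\xi>0\}]$, and the Cauchy--Schwarz inequality, we obtain
\[
(\E[\xi^2])^3\le(\E|\xi|)^2\,\E[\xi^4]\le4\,\E[\xi^2]\,\Pp[\xi>0]\,\E[\xi^4].
\]
It follows that $\Pp[\xi>0]\ge\sigma^4/(48m_4)$. The same argument applies to $-\xi$. \qed

\end{document}
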